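\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\begin{document}
\title{Asynchronous COMID: A Short Proof of the Regret Bound on Parameter Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous COMID keeps the messages of a Parameter Server sparse: workers send delayed gradients of the data loss, and the server handles the regularizer. Cheng, Li and Zhang bounded its regret by following the iterates through every delay window. In this paper, we give a shorter proof, which consists of one identity and one recursion for the minimum of a potential function. The resulting bound is stronger. It has no start-up sum of regularizer values and needs no sign condition on the regularizer. The original statement requires a positive delay and a convention for the gradient used before the first message arrives. We make both explicit, and two examples show that the statement is false without them.
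\end{abstract}

\section{Introduction}
In many learning tasks the gradient of the data loss is sparse, while the gradient of the regularizer is dense. A common trick on a Parameter Server is therefore to transmit only the former. Each update then mixes an old gradient with fresh information about the regularizer.

Cheng, Li and Zhang \cite{CLZ} modeled this trick by asynchronous Composite Objective MIrror Descent, or asynch-COMID. Their main theorem is a regret bound for it. Their proof derives a one-step inequality from the three-point identity for Bregman divergences, bounds each movement inside a delay window, telescopes at shifted indices, and finally realigns the regularizer terms with the loss terms.

We sum the updates before estimating anything. All gradients which the server has already applied then cancel, and only the gradients in transit remain. No distance between two iterates has to be estimated, and no sum of losses has to be realigned.

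\subsection{Delayed SGD algorithms and their analyses}
There are two common ways to analyze delayed gradients. The first adds a bound on the drift of the iterates to an undelayed regret bound. It is used by Langford et al.\ \cite{LSZ} and in \cite{CLZ}. Joulani et al.\ \cite{JGS16} and Ryabchenko et al.\ \cite{RAR} developed it into general reductions.

The second compares the iterates with a virtual sequence which receives every gradient at once, as in Mania et al.\ \cite{Mania} and Stich and Karimireddy \cite{SK}. It suits dual averaging and follow-the-regularized-leader (FTRL), whose delayed versions were analyzed by Hsieh et al.\ \cite{Hsieh} and Flaspohler et al.\ \cite{Flas}. Composite objectives are treated in \cite{JGS19,Gao}, for dual averaging rather than COMID.

Our proof is of the second kind, and its ingredients are known. The recursion is the be-the-leader argument of Kalai and Vempala \cite{KV}. McMahan \cite{McM} showed that COMID is a form of FTRL in which one copy of the regularizer is exact and the others are linearized. Without a regularizer and with zero start-up gradient, our Theorem 2 follows from \cite[Theorem 5]{Flas}, which is the closest earlier bound.

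What we add is the bookkeeping. We charge the exact copy of the regularizer to the \emph{first} round, and its linearization at the $t$-th iterate to round $t$. After this, one identity absorbs both the regularizer and the delay, and the rest is the argument for undelayed linear losses.

\subsection{Asynch-COMID and its regret bound}
COMID is due to Duchi et al.\ \cite{Duchi}. Round $t\ge1$ has loss $c_t=L_t+r$ on a convex set $\Omega$, where $r$ is the regularizer. Write $g_t=L_t'(w_t)$. With step length $\eta>0$, the iteration of asynch-COMID is
\begin{equation*}
w_{t+1}=\mathop{\rm argmin}_{w\in\Omega}\{\eta\langle g_{\tau(t)},w\rangle+\eta r(w)+B_\psi(w,w_t)\},
\end{equation*}
where $B_\psi(w,v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle$ and
\begin{equation}
\tau(t)=\max\{0,\,t-\tau_{max}\}.\label{tau}
\end{equation}
As in \cite{CLZ}, the domain is assumed so large that every step satisfies
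\begin{equation}
\eta g_{\tau(t)}+\eta r'_{t+1}+\nabla\psi(w_{t+1})-\nabla\psi(w_t)=0\label{opt}
\end{equation}
for some $r'_{t+1}\in\partial r(w_{t+1})$. With the constants defined in Section II-A, the main theorem \cite[Theorem 2]{CLZ} states that for every $w^*\in\Omega$,
\begin{align}
regret_c(T,w^*)\le{}&\frac1\eta B_\psi(w^*,w_1)+\sum_{i=1}^{\tau_{max}}r(w_i)\notag\\
&+\tau_{max}\eta\alpha T(2M_{out}^2+M_{in}M_{out}).\label{target}
\end{align}

Three points in this statement need care. First, it needs $\tau_{max}\ge1$. Second, the first $\tau_{max}$ steps use a vector $g_0$ which the theorem does not specify. Since no gradient has arrived yet, the usual convention is $g_0=0$ \cite{SK}; we allow any $g_0$ and track its effect. Third, the lemma from which Eq.~\ref{target} is deduced in \cite{CLZ} has $2M_{in}^2$ in place of $2M_{out}^2$, so the deduction presumes $M_{in}\le M_{out}$. We treat both constants.

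\subsection{Summary}
This paper makes three contributions.

1. We give a short, self-contained regret bound for asynch-COMID with an arbitrary delay function.

2. We deduce Eq.~\ref{target} for all $\tau_{max}\ge1$, without the term $\sum r(w_i)$. With $g_0=0$ there is no restriction on the constants. With $M_{in}\le M_{out}$, any loss gradient may serve as $g_0$.

3. We show that Eq.~\ref{target} can fail if $\tau_{max}=0$, or if $M_{in}>M_{out}$ and $g_0$ is an arbitrary loss gradient.

Section II contains the proofs, and Section III contains the two examples.

\section{Proof and analysis}
\subsection{Notations, setting and assumptions}
The set $\Omega\subseteq\mathbb R^d$ is convex with nonempty interior; the interior is used only in Lemma 3. The functions $L_t$ and $r$ are convex and subdifferentiable on $\Omega$, and $\psi$ is continuously differentiable. Points are measured in a norm $\|\cdot\|$ and gradients in its dual $\|\cdot\|_*$. The regret is
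\begin{equation*}
regret_c(T,w^*)=\sum_{t=1}^T[c_t(w_t)-c_t(w^*)].
\end{equation*}
The assumptions of \cite{CLZ} are that $r>0$ and that, for all $w,v\in\Omega$ and all subgradients,
\begin{gather}
B_\psi(w,v)\ge\tfrac\lambda2\|w-v\|^2,\label{sc}\\
\alpha\|\nabla\psi(w)-\nabla\psi(v)\|_*\ge\|w-v\|,\label{al}\\
\|L_t'(w)+r'(w)\|_*\le M_{out},\quad\|L_t'(w)\|_*\le M_{in}.\label{M}
\end{gather}

Eq.~\ref{opt} supplies $r'_t$ for $t\ge2$. Choose any $r'_1\in\partial r(w_1)$ and put
\begin{equation*}
h_t=g_t+r'_t\in\partial c_t(w_t),\qquad p_t=\sum_{s=1}^{t-1}(g_s-g_{\tau(s)}).
\end{equation*}
Thus $p_t$ is what the workers have computed before round $t$ minus what the server has applied.

\subsection{Asynchronous COMID}
Let $B_r(w)=r(w)-r(w_1)-\langle r'_1,w-w_1\rangle\ge0$. For $t\ge0$, our potential function is
\begin{equation*}
F_t(w)=\frac1\eta B_\psi(w,w_1)+B_r(w)+\sum_{s=1}^t\langle h_s,w-w_s\rangle.
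\end{equation*}
The algorithm enters the proof only through the next identity.

\textbf{Lemma 1} Under Eq.~\ref{opt}, $h_t+p_t\in\partial F_t(w_t)$ for all $t\ge1$.
\begin{proof}
Sum Eq.~\ref{opt} over the first $t-1$ steps. This shows that the first two terms of $F_t$ have, at $w_t$, the subgradient
\begin{equation*}
\frac{\nabla\psi(w_t)-\nabla\psi(w_1)}\eta+r'_t-r'_1=-\sum_{s=1}^{t-1}(g_{\tau(s)}+r'_s).
\end{equation*}
Adding $h_1+\dots+h_t$ leaves $h_t+p_t$.
\end{proof}

\textbf{Theorem 2} Assume Eq.~\ref{opt} and Eq.~\ref{sc}. For any delay function and any $w^*\in\Omega$,
\begin{align*}
regret_c(T,w^*)\le{}&\frac1\eta B_\psi(w^*,w_1)\\
&+\frac\eta\lambda\sum_{t=1}^T\|h_t\|_*\|h_t+p_t\|_*.
\end{align*}
\begin{proof}
Let $z_t$ minimize the lower semicontinuous function $F_t$ over the convex hull of $w^*,w_1,\dots,w_T$. Since $F_t$ is $(\lambda/\eta)$-strongly convex, Lemma 1 gives, for $1\le t\le T$,
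\begin{equation*}
\tfrac\lambda\eta\|w_t-z_t\|^2\le\langle h_t+p_t,w_t-z_t\rangle.
\end{equation*}
Hence $\|w_t-z_t\|\le\frac\eta\lambda\|h_t+p_t\|_*$, and
\begin{align}
F_t(z_t)&=F_{t-1}(z_t)+\langle h_t,z_t-w_t\rangle\notag\\
&\ge F_{t-1}(z_{t-1})-\tfrac\eta\lambda\|h_t\|_*\|h_t+p_t\|_*.\label{rec}
\end{align}
By convexity, $\langle h_t,w^*-w_t\rangle\le c_t(w^*)-c_t(w_t)$. For $t=1$ we may add $B_r(w^*)$ to the left side, which only undoes the linearization of $r$. Therefore
\begin{equation}
F_T(w^*)\le\tfrac1\eta B_\psi(w^*,w_1)-regret_c(T,w^*).\label{top}
\end{equation}
Now sum Eq.~\ref{rec} and use $F_0\ge0$ and $F_T(z_T)\le F_T(w^*)$.
\end{proof}

\subsection{Equivalence between the two assumptions on $\psi$}
Theorem 2 is written with $1/\lambda$, and Eq.~\ref{target} with $\alpha$. For $\psi=\frac12\|w\|_2^2$ both can be taken to be 1. Their best values agree in general, by the standard duality between strong convexity and Lipschitz gradients (see \cite{GR} for local versions). We include a proof for a restricted domain. It does not involve the algorithm.

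\textbf{Lemma 3} For convex $\psi$, Eq.~\ref{al} holds if and only if Eq.~\ref{sc} holds with $\lambda=1/\alpha$.
\begin{proof}
Adding Eq.~\ref{sc} for $(w,v)$ and $(v,w)$ gives Eq.~\ref{al}.

Conversely, take $a>\alpha$ and a closed ball in the interior of $\Omega$, with center $v$. Let $x$ minimize $B_\psi(\cdot,v)-\|\cdot-v\|^2/(2a)$ on the ball, and suppose $s=\|x-v\|>0$. Choose $q$ with $\|q\|_*=1$ and $\langle q,x-v\rangle=s$. The point $x$ minimizes $B_\psi(\cdot,v)$ on the sphere of radius $s$ about $v$, and this function is nondecreasing along rays from $v$. So $x$ also minimizes it on $\{w\in\Omega:\langle q,w-v\rangle\ge s\}$. Hence $\nabla\psi(x)-\nabla\psi(v)=\mu q$ with $\mu\ge0$. Moving $x$ toward $v$ shows $\mu\le s/a$, while Eq.~\ref{al} says $\mu\ge s/\alpha$. This contradiction gives $x=v$.

Letting $a\downarrow\alpha$, we get $B_\psi(w,v)\ge\|w-v\|^2/(2\alpha)$ on the ball. Thus, along any interior segment with arc length $\sigma$, the derivative of $\psi-\sigma^2/(2\alpha)$ is locally nondecreasing, so this function is convex. This gives Eq.~\ref{sc} in the interior, and by continuity on $\Omega$.
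\end{proof}

\subsection{The original bound}
\textbf{Corollary 4} Assume Eq.~\ref{tau}, Eq.~\ref{opt} and Eq.~\ref{sc}--\ref{M}. For any $g_0$ and any $w^*\in\Omega$,
\begin{align}
&regret_c(T,w^*)\le\tfrac1\eta B_\psi(w^*,w_1)\notag\\
&\quad+\eta\alpha TM_{out}\big(M_{out}+\tau_{max}(M_{in}+\|g_0\|_*)\big).\label{main}
\end{align}
If $\tau_{max}\ge1$ and $\|g_0\|_*\le M_{out}$, then Eq.~\ref{target} holds with the term $\sum r(w_i)$ deleted.
\begin{proof}
By Eq.~\ref{tau}, $p_t=\sum_{s=t-k}^{t-1}(g_s-g_0)$ with $k=\min\{t-1,\tau_{max}\}$. Also $\|h_t\|_*\le M_{out}$. So Theorem 2, with $\lambda=1/\alpha$ from Lemma 3, gives Eq.~\ref{main}. The last claim follows from $\tau_{max}+1\le2\tau_{max}$.
\end{proof}

The condition $\|g_0\|_*\le M_{out}$ holds in each of the following settings.
\begin{itemize}
\item $g_0=0$.
\item $g_0=L_0'(w_0)$ for a loss $L_0$ obeying Eq.~\ref{M}, and $M_{in}\le M_{out}$.
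\item $g_0=L_0'(w_0)$ for such a loss, and $0\in\partial r(w_0)$. This covers $L1$ and $L2$ regularization with the start $w_0=0$ used in \cite[Theorem 4]{CLZ}.
\end{itemize}
For any other loss gradient $g_0$, the last term of Eq.~\ref{main} is at most twice that of Eq.~\ref{target}. We do not claim Eq.~\ref{target} there, and Section III-B shows that it can fail.

\textbf{Remark} For $\tau_{max}\ge1$, one may prefer to read Eq.~\ref{target} with $2M_{in}^2$ in place of $2M_{out}^2$. If $M_{out}\le M_{in}$, this version follows from Eq.~\ref{main} whenever $\|g_0\|_*\le M_{in}$.

If $M_{in}<M_{out}$ and $g_0=0$, repeat the proof with $B_r$ deleted and $h_1=g_1$. Since $r>0$, this adds at most $r(w_1)$ to the right side of Eq.~\ref{top}. The subgradient in Lemma 1 becomes $g_t+p_t$, of norm at most $E=(\tau_{max}+1)M_{in}$. Besides Eq.~\ref{rec}, convexity gives $F_t(z_t)\ge F_t(w_t)-\eta\alpha E^2$, where $F_t(w_t)=F_{t-1}(w_t)\ge F_{t-1}(z_{t-1})$. So each round lowers the minimum by at most
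\begin{align*}
\eta\alpha E\min\{M_{out},E\}&\le\eta\alpha M_{in}(\tau_{max}M_{out}+E)\\
&\le\tau_{max}\eta\alpha(2M_{in}^2+M_{in}M_{out}).
\end{align*}
Thus, for $g_0=0$, both versions hold for all $M_{in}$ and $M_{out}$.

\section{Numerical examples}
The following examples show that neither condition in the last claim of Corollary 4 can simply be dropped, even if $\sum r(w_i)$ is kept. Both use $\psi=\frac12\|w\|_2^2$ and $\alpha=1$.

\subsection{Zero delay}
\textbf{Setting} Take $\tau_{max}=0$, $\Omega=[-2,2]$, $\eta=T=1$, $L_1(w)=-w$, $r=1$, $w_1=0$ and $w^*=1$.

\textbf{Result} The regret is $1$, while the right side of Eq.~\ref{target} is $1/2$. The cause is that a delay window has $\tau_{max}+1$ steps, which are counted as $\tau_{max}$ in \cite{CLZ}.

\subsection{A large start-up gradient}
\textbf{Setting} Let $\epsilon>0$ be small. Take $\tau_{max}=1$, $\eta=\epsilon$, $T=20$ and $\Omega=[-1,1+4/\epsilon]\times[0,30\epsilon]$. For $t\ge0$ put
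\begin{align*}
L_t(x,y)&=-2y+\tfrac12(\epsilon x+y)^2,\\
r(x,y)&=y+\tfrac12(\epsilon x-y)^2+\epsilon^2.
\end{align*}
Then $c_t=-y+\epsilon^2x^2+y^2+\epsilon^2$, and Eq.~\ref{M} holds with $M_{out}=1+O(\epsilon)$ and $M_{in}=2+O(\epsilon)$. Choose the initial points $w_0=(4/\epsilon,\epsilon)$ and $w_1=(0,4\epsilon)$, and let $w^*=(0,24\epsilon)$.

\textbf{Result} We have $g_0=\nabla L_0(w_0)=(0,2)+O(\epsilon)$. Within distance $O(\epsilon)$ of the origin, $\nabla L_t=(0,-2)+O(\epsilon)$ and $\nabla r=(0,1)+O(\epsilon)$. So Eq.~\ref{opt} gives the interior points $w_t=(0,(t-1)\epsilon)+O(\epsilon^2)$ for $2\le t\le T+1$. Up to $O(\epsilon^2)$, the regret is
\begin{equation*}
(20\cdot24-4-190)\epsilon=286\epsilon,
\end{equation*}
while the right side of Eq.~\ref{target} is $(200+4+80)\epsilon=284\epsilon$. The right side of Eq.~\ref{main} is $300\epsilon$.

\section{Conclusion and future work}
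We have derived the regret bound of asynch-COMID from one subgradient identity and the be-the-leader recursion. The delay enters only through the vector $p_t$, and the start-up sum of regularizer values is unnecessary.

Two questions are not addressed here. Like the original proof, ours uses the equality in Eq.~\ref{opt}, and an equally short argument for active constraints would be useful. Also, the example of Section III-B chooses $w_0$ and $w_1$ independently. The dependence on $\|g_0\|_*$ in Eq.~\ref{main} may be improvable when $w_1$ is tied to $w_0$.

\begin{thebibliography}{99}
\bibitem{CLZ} D. Cheng, S. Li, and Y. Zhang, ``Asynchronous COMID: The theoretic basis for transmitted data sparsification tricks on Parameter Server,'' arXiv:1709.02091, 2017.
\bibitem{LSZ} J. Langford, A. J. Smola, and M. Zinkevich, ``Slow learners are fast,'' in \emph{NIPS}, 2009.
\bibitem{JGS16} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{AAAI}, 2016.
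\bibitem{RAR} A. Ryabchenko, I. Attias, and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.
\bibitem{Mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{SK} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
\bibitem{Hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism,'' \emph{JMLR}, vol. 23, 2022.
\bibitem{Flas} G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey, ``Online learning with optimism and delay,'' in \emph{ICML}, 2021.
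\bibitem{JGS19} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``Think out of the `box': Generically-constrained asynchronous composite optimization and hedging,'' in \emph{NeurIPS}, 2019.
\bibitem{Gao} Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, ``Composite optimization with error feedback: The dual averaging approach,'' arXiv:2510.03507, 2025.
\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. System Sci.}, vol. 71, 2005.
\bibitem{McM} H. B. McMahan, ``A unified view of regularized dual averaging and mirror descent with implicit updates,'' arXiv:1009.3240, 2010.
\bibitem{Duchi} J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, ``Composite objective mirror descent,'' in \emph{COLT}, 2010.
\bibitem{GR} R. Goebel and R. T. Rockafellar, ``Local strong convexity and local Lipschitz continuity of the gradient of convex functions,'' \emph{J. Convex Anal.}, vol. 15, pp. 263--270, 2008.
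\end{thebibliography}
\end{document}
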